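\documentclass{elsart}

\usepackage{enumerate,amsmath,amssymb}

\newcommand{\W}{\textsc{W}}
\newcommand{\FPT}{\textsc{FPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NAND}{\textsc{Nand}}
\newcommand{\IMPL}{\textsc{Impl}}
\newcommand{\EQ}{\textsc{Eq}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\rt}{\mathrm{root}}

\begin{document}

\begin{frontmatter}

\title{A Collapse and a Dichotomy for $\W[1]$-Parameterized Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the strength of a $\W[1]$-parameterized proof system depends on the classical system from which it is built. For formulae of bounded clause width it does not: tree-Resolution simulates every sound system, Extended Frege included, with overhead $2^{O(k)}$. We then change the embedding of the weight condition into Resolution and isolate a tree-shaped fragment of the new system. We prove, with no complexity assumption, that this fragment is fpt-bounded for a finite Boolean constraint language precisely when the language lies on the tractable side of Marx's $\FPT$ versus $\W[1]$ dichotomy.
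\end{abstract}

\end{frontmatter}

\section{Introduction}

Parameterized proof complexity was introduced by Dantchev, Martin and Szeider \cite{DMS} and brought down to the level of $\W[1]$ by Martin \cite{Martin}. At this level one refutes $3$-CNFs that have no satisfying assignment of weight exactly $k$. Any classical refutation system may be used, once it is given the clauses that forbid all other weights. Martin shows that Resolution is then not fpt-bounded, and that it remains so when the weight condition is \emph{embedded} by pigeonhole clauses. In both cases the hard formula is a set of disjoint equivalences, with $k$ odd.

For $\W[2]$ the choice of classical system matters. For example, parameterized bounded-depth Frege is strictly weaker than parameterized Frege \cite{BGLR}. In this paper we ask whether it matters for $\W[1]$, and whether the hardness that such systems detect is related to $\W[1]$-hardness at all.

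The answer to both questions is no. A refutation of length $\lambda$ of a $3$-CNF, in \emph{any} sound $\W[1]$-parameterized system, may be replaced by a tree-Resolution refutation with at most $6^{k+1}\lambda$ leaves, and a simple algorithm finds it (Theorem~\ref{thm:collapse}). All these systems measure one quantity, the number of satisfying assignments of weight below $k$. For each finite Boolean constraint language, its worst-case growth in the number of variables has exponent $0$, $\lfloor (k-1)/2\rfloor$ or $k-1$ (Theorem~\ref{thm:tri}). The middle case contains both equivalence, whose weighted satisfiability problem is in P, and implication, for which it is $\W[1]$-complete.

This prompts us to look for a system that does detect $\W[1]$-hardness. We embed the weight condition by asking for a bijection between the true variables and $k$ \emph{tokens}. Resolution can then simulate \emph{splitting trees}, which branch on whether a token lies in an arbitrary set of variables. Our principal result is that splitting trees are fpt-bounded for a finite Boolean language if and only if it is \emph{weakly separable} (Theorem~\ref{thm:dich}). This is exactly the condition by which Marx \cite{Marx} divides the fixed-parameter tractable languages from the $\W[1]$-complete ones. The upper bound covers linear equations modulo $2$ of bounded arity, which are classically hard for Resolution. The lower bound is unconditional for splitting trees. For unrestricted Resolution with the new embedding we obtain the same dichotomy only under a complexity assumption.

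The closest earlier lower bounds concern clique formulae, that is, the constraint $\neg x\vee\neg y$. They hold for tree-Resolution \cite{BGL}, regular Resolution \cite{ABRLNR}, unary Sherali--Adams \cite{RPR} and tree-like semantic systems with bounded line size \cite{REGR}. A bound for general Resolution is stated in the preprint \cite{Atserias}. We use none of these, and our contribution is the other hard constraint, $x\rightarrow y$. The usual reduction from clique introduces variables for edges, so that a single branching may ask an arbitrary question about a pair of vertices, and the known bounds do not transfer directly. Moreover, the communication problem that arises is easy for randomized protocols. We prove it hard for deterministic ones by means of an interactive dense model theorem.

Section~\ref{sec:prelim} collects definitions and the results that we quote. Section~\ref{sec:collapse} proves the collapse and introduces the new embedding, and Section~\ref{sec:split} proves the dichotomy.

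\section{Preliminaries}
\label{sec:prelim}

A CNF $\F$ comes with a set $X$ of $n$ variables, and always $1\leq k\leq n$. It is a \emph{$d$-CNF} if its clauses have at most $d$ literals, where $d\geq 2$. We identify an assignment with its set of true variables, and call it a \emph{solution} if it satisfies $\F$. The pair $(\F,k)$ is a \emph{weighted contradiction} if there is no solution of size $k$. Solutions of size less than $k$ are \emph{light}, and $L=L(\F,k)$ is their number. A system is \emph{fpt-bounded} on a class of weighted contradictions if it refutes them in length $f(k)\,|\F|^{O(1)}$ for a computable $f$. Logarithms are binary.

The \emph{negative axioms} are all clauses of $k+1$ negative literals, and the \emph{positive axioms} are all clauses of $n-k+1$ positive literals. Following \cite{Martin}, a refutation of $(\F,k)$ in \emph{$\W[1]$-parameterized $P$} is a $P$-refutation of $\F$ together with some of these axioms. Of $P$ we assume only soundness: the clauses used in a refutation are jointly unsatisfiable. The \emph{length} of a refutation is its number of symbols, including those of the axioms that it uses. We view tree-Resolution refutations as decision trees that find a falsified clause.

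A \emph{language} $\Gamma$ is a finite set of Boolean relations, of arity at most $d$. A \emph{$\Gamma$-constraint} applies one of them to variables and the constants $0,1$, with repetitions allowed. A \emph{$\Gamma$-formula} is a conjunction of $\Gamma$-constraints, each written with one clause for every falsifying assignment to its variables. We say that $\Gamma$ \emph{represents} a Boolean function if a single $\Gamma$-constraint defines it, and \emph{avoids} it otherwise. Three functions concern us:
\[ \NAND:=\neg x\vee\neg y,\qquad \IMPL:=x\rightarrow y,\qquad \EQ:=x\leftrightarrow y. \]
A language is \emph{weakly separable} if it avoids $\NAND$ and $\IMPL$. This form of Marx's condition is taken from \cite{KM}.

\subsection{Known Results}

\begin{thm}[Marx \cite{Marx}]
\label{thm:marx}
Deciding whether a $\Gamma$-formula has a solution of size $k$ is in $\FPT$ if $\Gamma$ is weakly separable, and is $\W[1]$-complete otherwise.
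\end{thm}

\noindent The following facts are essentially those behind Marx's algorithm.

\begin{lem}
\label{lem:closure}
Let $\F$ be a $\Gamma$-formula and let $T,A,B\subseteq X$ be pairwise disjoint.
\begin{enumerate}[(a)]
\item If $\Gamma$ avoids $\NAND$, and $T$, $T\cup A$, $T\cup B$ are solutions, so is $T\cup A\cup B$.
\item If $\Gamma$ avoids $\IMPL$, and $T$, $T\cup A$, $T\cup A\cup B$ are solutions, so is $T\cup B$.
\item If $\Gamma$ avoids $\IMPL$ and $\EQ$, and $T$, $T\cup A\cup B$ are solutions, so is $T\cup B$.
\item Of the solutions that are minimal subject to containing $T$, at most $d^k$ have size $\leq k$.
\end{enumerate}
\end{lem}
\begin{pf}
For (a)--(c), suppose that a constraint is violated by the set in the conclusion. Substitute in it $1$ for the variables of $T$, $x$ for those of $A$, $y$ for those of $B$ and $0$ for the rest. The result defines a function that $\Gamma$ avoids. For (d), if $T$ falsifies a clause then every solution above $T$ contains one of its at most $d$ unnegated variables. Branch on these, to depth at most $k$.
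\end{pf}

We quote three further results. First, Resolution needs size $2^{\Omega(b^2/a)}$ to refute the pigeonhole clauses with $a$ pigeons and $b<a$ holes \cite{BT}.

Second, there is $\alpha>0$ such that, for all large $m$, some simple $100$-regular graph on $m$ vertices satisfies
\begin{equation}
\label{eq:sparse}
\mbox{every set $U$ of at most $\alpha m$ vertices spans at most $2|U|$ edges.}
\end{equation}
This follows from the edge expansion of small sets in random regular graphs \cite[Section 4.6]{HLW}.

Third, let $\tau_1,\ldots,\tau_M$ be independent uniform samples from a finite set, and let $\CC$ be a bounded class of real functions on that set. Its \emph{Rademacher complexity} is $\Rad(\CC):=\Ex\sup_{\psi\in\CC}\frac1M\sum_i\sigma_i\psi(\tau_i)$, where the $\sigma_i$ are independent uniform signs. By \cite[Chapter 26]{SSBD},
\begin{equation}
\label{eq:symm}
\Ex\sup_{\psi\in\CC}\Big(\Ex_a\psi(a)-\frac1M\sum_i\psi(\tau_i)\Big)\leq 2\Rad(\CC).
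\end{equation}
Further, $\Rad$ is unchanged by taking the convex hull, is additive under sums of classes, satisfies $\Rad(c\,\CC)=|c|\Rad(\CC)$, and does not increase when every $\psi$ is replaced by $|\psi|$. A finite class of functions into $[-1,1]$ has $\Rad(\CC)=O(\sqrt{\log|\CC|/M})$. Since $2\min(\psi,\psi')=\psi+\psi'-|\psi-\psi'|$, the class of pointwise minima satisfies
\begin{equation}
\label{eq:min}
\Rad(\min(\CC,\CC'))\leq\Rad(\CC)+\Rad(\CC').
\end{equation}

\section{Properties of $\W[1]$-parameterized systems}
\label{sec:collapse}

\subsection{Lower bounds}

Martin obtains his lower bound by counting negative axioms. We count the positive ones.

\begin{lem}
\label{lem:count}
Every $\W[1]$-parameterized refutation of $(\F,k)$, in any system, uses at least $L/2^{k-1}$ positive axioms.
\end{lem}
\begin{pf}
A light solution satisfies $\F$ and all negative axioms, so it falsifies one of the positive axioms used. Each of these is falsified by only $2^{k-1}$ assignments.
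\end{pf}

\subsection{Upper bounds}

For bounded width there is no other obstacle. The next lemma extends the bounded search tree that is used for unsatisfiable $\F$ in \cite{BGLR,Martin}.

\begin{lem}
\label{lem:tree}
A weighted contradiction $(\F,k)$ in $d$-CNF has a $\W[1]$-parameterized tree-Resolution refutation with at most $2d^{k+1}(1+(n-k+1)L)$ leaves. If $L=0$, it uses no positive axiom.
\end{lem}
\begin{pf}
The decision tree works in stages. Let $T$ be the set of variables answered true when a stage begins. If $|T|=k+1$, stop at a negative axiom. Otherwise choose a clause falsified by the assignment $T$. This is a clause of $\F$ if $T$ is not a solution. If $T$ is a solution then $|T|<k$, and we choose a positive axiom. Query in turn those unnegated variables of the clause that have not been queried before, and begin a new stage at the first true answer. If there is none, stop: the clause is falsified.

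Each stage has exactly one leaf of its own. It has at most $n-k+1$ successor stages if $T$ is a light solution, and at most $d$ otherwise. Distinct stages have distinct sets $T$, because $T$ grows along a branch and diverging branches disagree on a variable. So cutting the tree of stages just below the light solutions leaves at most $1+(n-k+1)L$ pieces. Each piece has at most $1+d+\cdots+d^{k+1}\leq 2d^{k+1}$ stages.
\end{pf}

\begin{thm}
\label{thm:collapse}
Let $\F$ be a $d$-CNF, and suppose that $(\F,k)$ has a refutation of length $\lambda$ in some sound $\W[1]$-parameterized system. Then it has a $\W[1]$-parameterized tree-Resolution refutation with at most $(2d)^{k+1}\lambda$ leaves. This can be found from $(\F,k)$ alone in time $(2d)^{k+1}\lambda\,|\F|^{O(1)}$.
\end{thm}
\begin{pf}
Lemma~\ref{lem:count} gives $(n-k+1)L\leq 2^{k-1}\lambda$. Apply Lemma~\ref{lem:tree}, each stage of which takes polynomial time.
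\end{pf}

\noindent If each axiom is charged one unit instead of its length, the bound grows only by a factor $n$. Some restriction on width is necessary. The pigeonhole principle separates parameterized bounded-depth Frege from parameterized Frege \cite{BGLR}, and positive axioms do not affect this: with at least $k$ pigeons, each of them contains a pigeon clause.

\subsection{Constraint languages}

By Lemmas~\ref{lem:count} and \ref{lem:tree}, to classify languages we need only count light solutions.

\begin{thm}
\label{thm:tri}
Fix a language $\Gamma$ and $k\geq2$. As $n$ grows, the maximum of $L$ over weighted contradictions $(\F,k)$, with $\F$ a $\Gamma$-formula in $n$ variables, is
\begin{enumerate}[1.]
\item at most $(2d)^k$, if $\Gamma$ avoids $\NAND$, $\IMPL$ and $\EQ$;
\item $\Theta(n^{\lfloor(k-1)/2\rfloor})$, if $\Gamma$ avoids $\NAND$ but represents $\IMPL$ or $\EQ$;
\item $\Theta(n^{k-1})$, if $\Gamma$ represents $\NAND$.
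\end{enumerate}
In Case 1, $\W[1]$-parameterized tree-Resolution is fpt-bounded for $\Gamma$. In Cases 2 and 3, no $\W[1]$-parameterized system is.
\end{thm}
\begin{pf}
In Case 3 the upper bound is trivial. For the lower bound, divide $X$ into $k-1$ nearly equal blocks and impose $\NAND$ on all pairs within a block.

Now let $\Gamma$ avoid $\NAND$. Call $x\notin T$ \emph{free} for a light solution $T$ if $T\cup\{x\}$ is a solution. By Lemma~\ref{lem:closure}(a), any set of free variables may be added to $T$. As there is no solution of size $k$, fewer than $k$ variables are free. Given a light solution $Z$, take a chain of solutions $T_0\subset\cdots\subset T_j=Z$ that is maximal among those ending in $Z$. There are at most $d^k$ choices for $T_0$, by Lemma~\ref{lem:closure}(d). In Case 1, Lemma~\ref{lem:closure}(c) shows that all of $Z\setminus T_0$ is free for $T_0$, whence $L\leq d^k2^k$.

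In Case 2, a step of the chain that adds one variable can be chosen in fewer than $k$ ways. Any other step can be chosen in at most $nd^k$ ways, since $T_{i+1}$ is a minimal solution containing $T_i\cup\{x\}$ for some $x$. There are fewer than $k$ steps, and at most $\lfloor(k-1)/2\rfloor$ of the second kind. This gives the upper bound.

For the lower bound we use Martin's formula. Note that $\Gamma$-formulae can express $x\leftrightarrow y$, $x\leftrightarrow0$ and $x\leftrightarrow1$. If $k$ is even, force one variable to $1$. Pair off the other variables by equivalences, forcing a spare one to $0$. No solution has the parity of $k$, and every choice of $\lfloor(k-1)/2\rfloor$ pairs gives a light solution.
\end{pf}

\subsection{Embedding into Resolution}

The embedded system of \cite{Martin} replaces the axioms by two sets of pigeonhole clauses. One maps the true variables injectively to $[k]$, and the other maps the false variables injectively to $[n-k]$. This is even more sensitive to light solutions.

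\begin{prop}
Let $(\F,k)$ be a weighted contradiction in $d$-CNF with $n\geq2k$. Its refutation size in embedded $\W[1]$-parameterized Resolution is bounded by a function of $d$ and $k$ if $L=0$, and is $2^{\Omega(n)}$ otherwise.
\end{prop}
\begin{pf}
If $L=0$, use Lemma~\ref{lem:tree}. Each negative axiom follows from pigeonhole clauses in $(k+1)^2$ variables, so has a derivation of size depending only on $k$. If $T$ is a light solution, assign $X$ according to $T$ and satisfy the first set of clauses by an injection of $T$ into $[k]$. Set to false the variables of the second set that belong to members of $T$. What remains is the pigeonhole contradiction with $n-|T|$ pigeons and $n-k$ holes, to which \cite{BT} applies.
\end{pf}

We therefore discard the second set of clauses and make the first map a bijection, in the spirit of the map encoding of clique \cite{BGL}. \emph{Onto-embedded Resolution} refutes $\F$ together with
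\[
\neg x\vee\bigvee_{l\in[k]}r_{x,l},\quad \neg r_{x,j}\vee x,\quad \bigvee_{z\in X}r_{z,j},\quad
\neg r_{x,j}\vee\neg r_{y,j},\quad \neg r_{x,i}\vee\neg r_{x,j},
\]
for $x\neq y\in X$ and $j\in[k]$, with $i\in[k]\setminus\{j\}$ in the last clause. We read $r_{x,j}$ as ``token $j$ is on $x$''.

A \emph{splitting tree} for $(\F,k)$ is a binary tree whose nodes are labelled by tuples $(S_1,\ldots,S_k)$ of non-empty subsets of $X$, the possible places of the tokens. The root has $(X,\ldots,X)$, and the two children of a node arise by partitioning one $S_j$ into two parts. Token $j$ is \emph{pinned} to $x$ if $S_j=\{x\}$. At every leaf, one of the following must hold.
\begin{enumerate}[(i)]
\item Two tokens are pinned to the same variable.
\item In some clause of $\F$, every negated variable has a token pinned to it, and no unnegated variable lies in any $S_j$.
\end{enumerate}
These conditions can be checked in polynomial time. The system is sound, since tokens placed on a solution of size $k$ could reach no leaf. It is complete, since we may pin all the tokens.

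\begin{lem}
\label{lem:sim}
A splitting tree with $s$ leaves yields an onto-embedded Resolution refutation with $O(n^2s)$ clauses.
\end{lem}
\begin{pf}
For each node we derive $K:=\bigvee_j\bigvee_{x\notin S_j}r_{x,j}$, which is empty at the root. If token $j$ is pinned to $x$, then $K\vee r_{x,j}$ is a weakening of an initial clause, and $K\vee x$ follows. If $x$ is in no $S_j$, then $K\vee\neg x$ is a weakening of an initial clause. These give $K$ at a leaf of either kind.

If $S_j$ is split into $S'$ and $S''$, the children supply $K\vee\bigvee_{y\in S''}r_{y,j}$ and $K\vee\bigvee_{x\in S'}r_{x,j}$. From the first and the clauses $\neg r_{x,j}\vee\neg r_{y,j}$, derive $K\vee\neg r_{x,j}$ for each $x\in S'$. Resolve these with the second.
\end{pf}

\section{Properties of splitting trees}
\label{sec:split}

\begin{thm}
\label{thm:dich}
Splitting trees are fpt-bounded for a finite Boolean language $\Gamma$ if and only if $\Gamma$ is weakly separable. More precisely:
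\begin{enumerate}[1.]
\item If $\Gamma$ represents $\IMPL$ (resp., $\NAND$), then for infinitely many $k$ there are weighted contradictions over $\Gamma$, with $n$ arbitrarily large, whose splitting trees need $n^{\Omega(\sqrt{k}/\log k)}$ (resp., $n^{\Omega(k/\log k)}$) leaves.
\item If $\Gamma$ avoids both, then every weighted contradiction over $\Gamma$ has a splitting tree with at most $f(k)\,n^2$ leaves, for a computable $f$ depending on $\Gamma$.
\end{enumerate}
\end{thm}

\subsection{Lower bounds}

Fix a large $m$ and a simple $100$-regular graph on $[m]$ satisfying (\ref{eq:sparse}). Write $E$ for its set of $50m$ edges, $E(v)$ for the edges at $v$, $N(v)$ for the neighbours of $v$, and $N[v]:=N(v)\cup\{v\}$. Let $q$ be sufficiently large in terms of $m$, and put $M:=q^{40}$. For every vertex $v$ choose tuples $\tau_{v,1},\ldots,\tau_{v,M}\in[q]^{E(v)}$, all independently and uniformly. A \emph{symbol} is an element of $E\times[q]$, so that a tuple may be seen as a set of $100$ symbols.

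In the \emph{disagreement problem}, each vertex $v$ is a player who sees only his own input $i_v\in[M]$. The players broadcast bits according to a deterministic protocol tree. The leaf that they reach must name an edge $uv$ on which $\tau_{u,i_u}$ and $\tau_{v,i_v}$ differ.

We need some classes of test functions on $[q]^{E(v)}$. Let $\CC_0$ be the convex hull of the indicators of the product sets $\prod_{e\in E(v)}A_e$ and of their negatives. It contains every function $\prod_e\phi_e(a_e)$ with $\phi_e:[q]\rightarrow[0,1]$. Let
\[ \textstyle\CC_{h+1}:=\mathrm{conv}\Big(\CC_0+\min\big(\frac1m\CC_h,\,(1-\frac1m)\CC_h\big)\Big). \]
These classes are convex, contain $0$ and increase with $h$.

\begin{lem}
\label{lem:random}
With probability tending to $1$ as $q\rightarrow\infty$, the following hold.
\begin{enumerate}[(a)]
\item No set of at most $50m$ symbols contains $\tau_{v,i}$ for $m$ distinct pairs $(v,i)$.
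\item $\Ex_a\psi(a)-\frac1M\sum_i\psi(\tau_{v,i})\leq q^{-18}$ for all $v$ and all $\psi\in\CC_q$.
\end{enumerate}
\end{lem}
\begin{pf}
Part (a) fails with probability at most $(50mq)^{50m}(mM)^m(50m/q)^{100m}$, which is $O(q^{-10m})$ for fixed $m$. For (b), $\CC_0$ has at most $2^{100q+1}$ generators, so $\Rad(\CC_0)=O(q^{-19.5})$. By (\ref{eq:min}), $\Rad(\CC_{h+1})\leq\Rad(\CC_0)+\Rad(\CC_h)$, and hence $\Rad(\CC_q)=O(q^{-18.5})$. The supremum in (\ref{eq:symm}) is non-negative, so Markov's inequality and a union bound over $v$ finish the proof.
\end{pf}

\noindent Fix tuples with these properties. By (a), every input has a disagreement.

\begin{thm}
\label{thm:comm}
Every protocol for the disagreement problem has more than $q^{cm/\log m}$ leaves, where $c:=\alpha/4000$.
\end{thm}

\noindent The idea is to give each edge one uniformly random value, so that there is no disagreement. A player's values will then seldom be among his tuples, and he must fake his messages. We show that he can do so, and that he can be exchanged for an honest player as long as little has been said in his neighbourhood. If the protocol is small, these exchanges lead to a leaf that accuses two honest players who agree.

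Suppose then that a protocol has $s\leq q^{cm/\log m}$ leaves. We first balance it. Keep a set of candidate leaves. While there are at least two, some node has between one third and two thirds of them below it. The inputs that reach this node form a product set. The players say in turn, \emph{yes} or \emph{no}, whether their input lies in their factor, stopping at the first no. This round removes at least a third of the candidates, so $\ell:=\lceil2\log s\rceil$ rounds suffice.

From now on, nodes $t$ are those of the balanced protocol, whose depth is at most $m\ell\leq q$. The no-child of $t$ is $t'$ and the yes-child is $t''$. We keep both even if no input reaches them. Let $I_v^t\subseteq[M]$ be the set of inputs of $v$ consistent with his messages on the way to $t$, and put
\[ g_v^t(a):=\frac{q^{100}}{M}\,\big|\{i\in I_v^t:\tau_{v,i}=a\}\big|\qquad(a\in[q]^{E(v)}). \]
Give each no the weight $1/m$ and each yes the weight $1-1/m$. Let $w_v(t)$ be the product of the weights of the messages of $v$ on the way to $t$, and let $\omega_v(t):=\prod_{u\in N[v]}w_u(t)$.

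A \emph{strategy} for $v$ is a family of numbers $p^t\in[0,1]$ with $p^{\rt}=1$, such that $p^t=p^{t'}+p^{t''}$ where $v$ speaks, and $p^t=p^{t'}=p^{t''}$ where another player speaks. The next lemma provides the fake players. It is an interactive form of the dense model theorem of Green and Tao \cite{GT}, and we borrow the use of minimax from \cite{Gowers,RTTV}. For related simulations in cryptography, including interactive ones, see \cite{JP,CLP}. The point here is that (\ref{eq:min}) makes the error grow only linearly with the depth.

\begin{lem}
\label{lem:model}
For every $v$ there are strategies $(\tilde g_v^t(a))_t$, one for each $a\in[q]^{E(v)}$, such that for all nodes $t$ and all $\phi\in\CC_0$,
\[ w_v(t)\,\big|\Ex_a\big[(\tilde g_v^t(a)-g_v^t(a))\,\phi(a)\big]\big|\leq q^{-18}. \]
\end{lem}
\begin{pf}
The possible $\tilde g_v$ form a polytope, and $\CC_0$ is symmetric. By the minimax theorem it suffices to answer any one convex combination of tests. That is, given $\mu_t\geq0$ with $\sum_t\mu_t=1$ and $\phi_t\in\mu_t\CC_0$, we must find $\tilde g_v$ with
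\begin{equation}
\label{eq:game}
\sum_t w_v(t)\,\Ex_a[\tilde g_v^t(a)\phi_t(a)]-\sum_t w_v(t)\,\Ex_a[g_v^t(a)\phi_t(a)]\leq q^{-18}.
\end{equation}
Let $\psi(a)$ be the minimum of $\sum_tw_v(t)p^t\phi_t(a)$ over all strategies $p$, and let $\tilde g_v(a)$ attain it. The first sum in (\ref{eq:game}) is then $\Ex_a\psi(a)$. For each $i$, the indicators of $i\in I_v^t$ form a strategy, so the second sum is at least $\frac1M\sum_i\psi(\tau_{v,i})$. By Lemma~\ref{lem:random}(b), it remains to show that $\psi\in\CC_q$.

Backward induction gives $\psi=\psi_{\rt}$, where
\[
\psi_t=\begin{cases}
\phi_t&\mbox{at a leaf,}\\
\phi_t+\min\big(\frac1m\psi_{t'},(1-\frac1m)\psi_{t''}\big)&\mbox{if $v$ speaks at $t$,}\\
\phi_t+\psi_{t'}+\psi_{t''}&\mbox{otherwise.}
\end{cases}
\]
Let $\nu_t$ be the sum of $\mu$ over the subtree at $t$, and $h$ the height of this subtree. We claim that $\psi_t\in\nu_t\CC_h$. This is clear at a leaf. In the second case, $\phi_t\in\nu_t\CC_0$ and $\psi_{t'},\psi_{t''}\in\nu_t\CC_{h-1}$, so it follows from the definition of $\CC_h$. In the third case it follows by convexity, as $\nu_t=\mu_t+\nu_{t'}+\nu_{t''}$. At the root, $\nu_t=1$ and $h\leq q$.
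\end{pf}

For a set $J$ of \emph{honest} players, define
\[ Z_J(t):=\Ex_{z\in[q]^E}\Big[\prod_{u\in J}g_u^t(z_u)\prod_{u\notin J}\tilde g_u^t(z_u)\Big], \]
where $z_u$ is the restriction of $z$ to $E(u)$. Then $Z_\emptyset(\rt)=1$. Also $Z_J(t)=Z_J(t')+Z_J(t'')$, because the speaker's factor splits and the others are unchanged. Put $\varepsilon:=m^2q^{-10}$.

\begin{lem}
\label{lem:switch}
Let $v\notin J$ have at most $6$ neighbours in $J$. Let $\mathcal{A}$ be an antichain of nodes, each with $\omega_v(t)\geq1/(mq)$. Then
\[ \sum_{t\in\mathcal{A}}|Z_{J\cup\{v\}}(t)-Z_J(t)|\leq\varepsilon\,Z_J(\rt). \]
\end{lem}
\begin{pf}
Write $z=(a,y)$ with $a=z_v$. In the product defining $Z_J(t)$, let $P^t(y)$ be the contribution of the players outside $N[v]$, which does not depend on $a$. For $u\in N(v)\cap J$, let $\bar g_u(y)$ be the average of $g_u^{\rt}(z_u)$ over the coordinate $a_{uv}$, and let $D(y)$ be the product of these averages. Distinct neighbours see distinct coordinates of $a$, and $\tilde g_u^{\rt}=1$ for all $u$. Hence
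\[ Z_J(\rt)=\Ex_y[D(y)P^{\rt}(y)]. \]

Fix $y$. The factor of a neighbour $u$ is a non-negative function of $a_{uv}$ alone. It is at most $q\,\bar g_u(y)$ if $u\in J$, and at most $1$ otherwise. So the neighbours together contribute $q^6D(y)\phi(a)$ for some $\phi\in\CC_0$. Lemma~\ref{lem:model} gives
\[ |Z_{J\cup\{v\}}(t)-Z_J(t)|\leq\frac{q^{-12}}{w_v(t)}\,\Ex_y[D(y)P^t(y)]
\leq\varepsilon\,\Ex_y[D(y)\,\omega_v(t)P^t(y)], \]
since $1/w_v(t)\leq1/\omega_v(t)\leq(mq)^2\omega_v(t)$ for $t\in\mathcal{A}$.

Now $\omega_v(t)P^t(y)$ is non-negative and is the sum of its values at the children of $t$. Indeed, its first factor splits if the speaker is in $N[v]$, and its second factor splits otherwise. Its sum over an antichain is therefore at most $P^{\rt}(y)$.
\end{pf}

\begin{pf*}{PROOF of Theorem~\ref{thm:comm}.}
Call $v$ \emph{busy} at $t$ if $\omega_v(t)<1/q$. The weights in one round have product at least $1/(4m)$, so $\prod_v\omega_v(t)\geq(4m)^{-101\ell}$. The number of busy vertices is thus at most $101\ell\log(4m)/\log q\leq\alpha m/5$.

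Give each leaf $t$ at most two \emph{witnesses}, as follows. If some $I_u^t$ is empty, take one such $u$. Otherwise take the ends of the edge named at $t$. In the latter case, no tuples of the two ends that are consistent with $t$ agree on that edge. So, in both cases, $Z_J(t)=0$ whenever $J$ contains the witnesses.

Call a set of vertices \emph{closed} if no vertex outside it has three neighbours in it. Let $B$ consist of the vertices busy at $t$, together with the witnesses if $t$ is a leaf. Let $J(t)$ be the least closed superset of $B$, which is obtained by adding offending vertices one at a time. We have $3|B|+1\leq\alpha m$. After $2|B|+1$ additions there would be $3|B|+1$ vertices spanning at least $6|B|+3$ edges, contrary to (\ref{eq:sparse}). So $|J(t)|\leq\alpha m$.

Let $J^-(t)$ be the value of $J$ at the parent of $t$, with $J^-(\rt):=\emptyset$. Busy vertices stay busy, so $J^-(t)\subseteq J(t)$. Since each $Z_J$ is additive, and $Z_{J(t)}(t)=0$ at leaves, the following sum telescopes:
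\begin{equation}
\label{eq:tele}
\sum_t\big(Z_{J^-(t)}(t)-Z_{J(t)}(t)\big)=Z_\emptyset(\rt)=1.
\end{equation}

By (\ref{eq:sparse}), any set of at most $\alpha m$ vertices can be ordered so that each has at most $4$ earlier neighbours. This has two consequences. First, Lemma~\ref{lem:switch} with $\mathcal{A}=\{\rt\}$ gives $Z_J(\rt)\leq(1+\varepsilon)^m\leq2$ whenever $|J|\leq\alpha m$. Second, as $J^-(t)$ is closed, we can pass from $J^-(t)$ to $J(t)$ by steps $J\mapsto J\cup\{v\}$ in which $v$ has at most $2+4$ neighbours in $J$. Expand each term of (\ref{eq:tele}) along these steps.

If $v$ is added at $t$, then $t$ is the root or $v$ is not busy at its parent, so $\omega_v(t)\geq1/(mq)$. Also, $v$ is added at most once on any branch. Hence the nodes at which a given pair $(J,v)$ occurs form an antichain to which Lemma~\ref{lem:switch} applies. Summing over the pairs, (\ref{eq:tele}) gives $1\leq m2^m\cdot2\varepsilon$, which is false for large $q$.
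\end{pf*}

\begin{pf*}{PROOF of Theorem~\ref{thm:dich}, Part 1.}
Suppose that $\Gamma$ represents $\IMPL$. Take a variable $x_{v,i}$ for each pair $(v,i)$, and $m+1$ variables $y_{\sigma,0},\ldots,y_{\sigma,m}$ for each symbol $\sigma$. Let $\F$ consist of
\[ y_{\sigma,j}\rightarrow y_{\sigma,l}\quad(j\neq l)\qquad\mbox{and}\qquad
x_{v,i}\rightarrow y_{\sigma,0}\quad(\sigma\in\tau_{v,i}), \]
and let $k:=50m(m+1)+m$. A solution consists of all copies of some $b$ symbols, together with some $b'$ variables $x_{v,i}$ whose tuples lie among these symbols. If $(m+1)b+b'=k$, then $b'\equiv m$ modulo $m+1$. Thus $b'\geq m$ and $b\leq50m$, contrary to Lemma~\ref{lem:random}(a). So $(\F,k)$ is a weighted contradiction.

Let each edge be owned by one of its ends. Player $v$ controls one token, which he puts on $x_{v,i_v}$. For each edge $e$ that he owns he controls $m+1$ more, which he puts on the copies of the symbol of $\tau_{v,i_v}$ at $e$. A splitting tree is now a protocol, as each question can be answered by one player. The $k$ tokens are on distinct variables, so any leaf that is reached is of kind (ii). Its clause is falsified by the set of occupied variables. It must therefore be some $x_{v,i}\rightarrow y_{\sigma,0}$ with $i=i_v$, where the owner of the edge of $\sigma$ has chosen a different symbol. Thus the leaf names a disagreement. By Theorem~\ref{thm:comm} there are more than $q^{cm/\log m}$ leaves, while $n\leq q^{41}$ and $m=\Theta(\sqrt k)$.

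If $\Gamma$ represents $\NAND$, use only the $x_{v,i}$ and put $k:=m$. Impose $\NAND$ on two variables if they belong to the same vertex or their tuples disagree on an edge. This is a weighted contradiction by Lemma~\ref{lem:random}(a). With one token per player, the clause at any leaf that is reached again names a disagreement.
\end{pf*}

\subsection{Upper bounds}

We combine Marx's decomposition into minimal solutions \cite{Marx} with a halving argument like that used for Tseitin formulae in \cite{SP}.

\begin{pf*}{PROOF of Theorem~\ref{thm:dich}, Part 2.}
We describe the tree as a way of questioning the tokens. A question with several answers stands for a series of splits, and a question whose answer is known is skipped.

We use a routine that \emph{repairs} a set $Y$, each of whose variables has a token pinned to it. While $Y$ falsifies a clause of $\F$, ask, for each unnegated variable $x$ of that clause and each token, whether the token is on $x$. At the first yes, add $x$ to $Y$ and repeat. If all answers are no, we have a leaf of kind (ii). So the routine ends at a leaf, or with a solution all of whose variables have pinned tokens. As $|Y|\leq k$ throughout, it has at most $(dk+1)^{k+1}$ outcomes.

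\emph{Step 1.} Repair $\emptyset$. Unless we are at a leaf, we obtain a solution $T$, and $|T|<k$. Reserve one pinned token for each variable of $T$, and call the other $k':=k-|T|$ tokens \emph{loose}. Ask each loose token on which variable of $T$ it lies, if any. Either we reach a leaf of kind (i), or all loose tokens are outside $T$.

Call $A\subseteq X\setminus T$ \emph{good} if $T\cup A$ is a solution, and call a minimal non-empty good set an \emph{atom}. No good set has size $k'$. By Lemma~\ref{lem:closure}(a) and (b), the good sets are exactly the disjoint unions of atoms. Let $H$ be the graph on $X\setminus T$ that joins two variables if they share an atom of size at most $k'$. If an atom $A$ contains $x$, then $T\cup A$ is a minimal solution containing $T\cup\{x\}$. So $H$ has degree at most $\Delta:=kd^k$, by Lemma~\ref{lem:closure}(d). Colour $H$ greedily with $(\Delta+1)^k$ colours, so that distinct vertices within distance $k$ get different colours.

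\emph{Step 2.} Ask each loose token for the colour of its variable, and let $Q$ be the union of the colour classes named. Any $k+1$ vertices that induce a connected subgraph have distinct colours, so the components of $H[Q]$ have at most $k$ vertices. An atom of size at most $k'$ inside $Q$ lies within one component. Therefore
\begin{equation}
\label{eq:comp}
\mbox{a good $A\subseteq Q$ with $|A|\leq k'$ meets each component in a good set.}
\end{equation}

\emph{Step 3.} We maintain a union $B$ of components such that we know which loose tokens are in $B$, and their number is not the size of a good subset of $B$. At first $B=Q$. While $B$ has several components, divide them as evenly as possible into two halves, and ask each token in $B$ which half it is in. A union of disjoint good sets is good, so one of the halves inherits the invariant and becomes the new $B$.

There are at most $\lceil\log n\rceil$ rounds. The outcome of this step is determined by the final component and by the round, if any, in which each token was left outside $B$. So there are at most $n(\lceil\log n\rceil+1)^k$ outcomes.

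\emph{Step 4.} Now $B$ is a single component. Pin the tokens in $B$, which has at most $k^k$ outcomes. If two coincide we have a leaf. Otherwise they occupy a set $Y\subseteq B$, which is not good by the invariant. Repair $T\cup Y$. Suppose that this ended with a solution $T\cup A$, where $A\cap T=\emptyset$. Every variable of $A$ would carry a loose token, so $A\subseteq Q$, $|A|\leq k'$ and $A\cap B=Y$. This contradicts (\ref{eq:comp}), so the routine ends at a leaf.

The numbers of outcomes of Steps 1, 2 and 4 are bounded by computable functions of $k$ and $d$. Since $(\lceil\log n\rceil+1)^k\leq(2k)^{O(k)}n$, the tree has at most $f(k)\,n^2$ leaves.
\end{pf*}

\noindent Write para-NP for nondeterministic time $f(k)\,|\F|^{O(1)}$.

\begin{cor}
Onto-embedded Resolution refutes every weighted contradiction over a weakly separable language with $f(k)\,n^4$ clauses, for a computable $f$. Unless co-$\W[1]\subseteq$ para-NP, no proof system with polynomial-time checkable proofs is fpt-bounded for any other finite Boolean language.
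\end{cor}
\begin{pf}
The first claim follows from Theorem~\ref{thm:dich} and Lemma~\ref{lem:sim}. For the second, guessing a refutation would put in para-NP a problem that is co-$\W[1]$-complete by Theorem~\ref{thm:marx}.
\end{pf}

\noindent We leave open whether, with no assumption, implications can be shown to be hard for the whole of onto-embedded Resolution.

\end{document}
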